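# Extended Dual Systems for Operator Perspective Cones and Quantum Relative Entropy Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

For a feasible conic linear system

$$Ax\le_K b \qquad (P)$$

over a nice cone, Pataki described the dual of the minimal cone by an extended system with tangent space constraints. Ramana's semidefinite dual is a special case. We allow $K$ to be the product of a nice cone and finitely many epigraphs of matrix perspectives of operator convex functions. These factors need be neither nice nor semialgebraic. We

- extend Pataki's representation to such products. A perspective factor of order $n$ adds at most $5n$ levels, and its constraints use only the dual of the same cone of order $2n$;
- obtain exact duals and infeasibility certificates of polynomial size, with no constraint qualification, for programs over products of semidefinite, perspective and quantum relative entropy cones;
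- prove that feasibility over semidefinite, operator relative entropy and quantum relative entropy cones is in NP ∩ co-NP in the real number model with a unit-cost logarithm.

## 1 Introduction

**Duality under strict feasibility** Let $A:X\to Y$ be a linear map between Euclidean spaces and $K\subseteq Y$ a closed convex cone. The system (P) asks that the *slack* $b-Ax$ lie in $K$. Its classical duality theorem is the following.

**Theorem 1.1. (Farkas' lemma)** *Assume that some slack lies in $\operatorname{ri}K$. An inequality $\langle c,x\rangle\le c_0$ is valid for (P) exactly when some $y\in K^*$ satisfies $A^*y=c$ and $\langle b,y\rangle\le c_0$.* ■

If (P) is merely feasible, the theorem applies with $K$ replaced by the *minimal cone* $F_{\min}$, the smallest face of $K$ containing all feasible slacks [2]. An exact dual therefore comes from a description of $F_{\min}^*$ in terms of $A$ and $b$.

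**Extended duals over nice cones** The cone $K$ is *nice* if $F^*=K^*+F^\perp$ for every face $F$. Put $V=\mathcal N(A^*)\cap\{b\}^\perp$. Pataki [14, Theorem 4.1], [15] proved that for nice $K$ and a suitable number $L$ of levels, $F_{\min}^*$ consists of the vectors $u^{L+1}+v^{L+1}$ with

$$u^i\in K^*,\quad v^i\in\tan(u^1+\dots+u^{i-1},K^*)\quad(i\le L+1),\qquad u^i+v^i\in V\quad(i\le L).\tag{1.1}$$

For the semidefinite cone of order $n$, each tangent space constraint can be written as a semidefinite constraint of order $2n$. This gives a version of Ramana's dual [17, 18]. Pataki asked for further cones for which the tangent space constraints can be eliminated.

**Operator perspective cones** Let $f:(0,\infty)\to\mathbb R$ be operator convex and not affine. For positive definite matrices of order $n$, define

$$P_f(s_0,s_1)=s_0^{1/2}f(s_0^{-1/2}s_1s_0^{-1/2})s_0^{1/2},$$

$$K_f^n=\operatorname{cl}\{(s_0,s_1,s_2)\mid s_0,s_1\succ0,\ s_2\succeq P_f(s_0,s_1)\}.$$

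With $f=-\log$ we get the operator relative entropy cone, which for $n=1$ is the exponential cone. With $f(\lambda)=-\lambda^\alpha$, $0<\alpha<1$, we get the cones of weighted matrix geometric means. These cones underlie quantum relative entropy programming [4, 5, 6]. For both choices of $f$, the representation (1.1) is false (Example 2.3).

**Related literature** Pólik and Terlaky [16] gave exact duals for symmetric cones. Hu [7] recently gave one for second order cone programs that uses only second order cones. Klep and Schweighofer [9] found a sums of squares dual for semidefinite programs. All of these cones are nice and semialgebraic.

Liu and Pataki [11] gave an exact dual for an arbitrary closed convex cone. It is posed over the cone of all facial reduction sequences, which is defined through the faces of $K$ and is closed only in trivial cases. Lindstrom, Lourenço and Pong [10] analyzed the faces and error bounds of the exponential cone. Facial reduction was applied to structured quantum relative entropy programs in [8]. We know of no earlier exact dual of polynomial size, over explicit closed cones, for general operator or quantum relative entropy programs.

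**Results** For a product $K$ of a nice cone $K_0$ and cones $K_f^n$, we

(1) represent $F_{\min}^*$ and $F_{\min}^\perp$, for feasible (P), by a system in which tangent spaces occur only for $K_0$ (Theorem 4.1). For $K=K_f^n$ it has $O(n^3)$ variables, as Ramana's system does;

(2) derive an exact dual and an exact alternative system (Theorem 4.2);

(3) carry these results over to the quantum relative entropy cone (Theorem 5.2), and extend Ramana's NP ∩ co-NP theorem to it, in the real number model with logarithms (Theorem 5.3);

(4) give closed conic lifts of the tangent space constraint and of the cones of Liu and Pataki, when $K_0$ is a product of semidefinite cones (Theorem 6.1).

The proof has two main steps. First, we give each limiting ray of the curve $(1,\lambda,f(\lambda))$ its own semidefinite system. On the curve itself we may then use an inference that would be false on its closure. Second, a normal form (Lemma 3.2) shows that whenever the cone represented so far is not closed, a further step increases a rank.

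The block matrix constraint is modeled on Ramana's. The idea of enlarging the dual cone step by step is from [12], and closedness modulo suitable relations plays a similar role in [9].

Section 2 describes $K_f^n$ and its dual. Section 3 gives a facial reduction algorithm, and Section 4 turns it into an extended dual system. Section 5 treats quantum relative entropy, and Section 6 treats related sets.

## 2 Preliminaries

**Matrices and triples** Let $\mathcal H^n$ denote the real symmetric or the complex Hermitian matrices of order $n$, and $\mathcal H^n_+$ the semidefinite cone. All arguments apply to either field. We write $\mathcal R(a)$ for the range of $a$.

A *triple* $u=(u_0,u_1,u_2)$ consists of three matrices of equal size. Adjoints, block matrices and products with a matrix are formed componentwise. For $d\in\mathbb R^3$ put

$$u[d]=d_0u_0+d_1u_1+d_2u_2,\qquad d\otimes a=(d_0a,d_1a,d_2a).$$

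For a Hermitian triple $u$ we have $\langle u,d\otimes\zeta\zeta^*\rangle=\zeta^*u[d]\zeta$.

**Cones** For a closed convex cone $J$ and $u\in J^*$, the tangent space is $\tan(u,J^*)=(J\cap u^\perp)^\perp$. Let $\ell(J)$ be the largest number of strict inclusions in a chain of nonempty faces of $J$. The cone $\mathcal H_+^n$ is nice, $\ell(\mathcal H_+^n)=n$, and (see [15, Proposition 1])

$$\tan(a,\mathcal H^n_+)=\left\{z+z^*\ \middle|\ \begin{pmatrix}a&z\\z^*&\beta I\end{pmatrix}\succeq0\text{ for some }\beta\in\mathbb R\right\}.\tag{2.1}$$

We use two standard closedness criteria [20, Section 9]. The convex cone generated by a compact subset of a hyperplane missing the origin is closed. The sum of a closed convex cone and a subspace is closed if they meet only at the origin.

**Operator convex functions** Put $m_\tau(\lambda)=1-\tau+\tau\lambda$. By Löwner's integral representation, in the form of [4, Theorem 2.2], there is a finite positive measure $\mu$ on $[0,1]$ with

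$$\tilde f(\lambda):=f(\lambda)-f(1)-f'(1)(\lambda-1)=\int\frac{(\lambda-1)^2}{m_\tau(\lambda)}\,d\mu(\tau)\qquad(\lambda>0).\tag{2.2}$$

Let $\gamma(\lambda)=(1,\lambda,f(\lambda))$ and abbreviate $u[\gamma(\lambda)]$ to $u(\lambda)$. Since $f$ is not affine, the function $u(\cdot)$ determines the triple $u$.

Let $E_f$ consist of $(0,0,1)$ and those of the two vectors

$$\Big(1,0,\lim_{\lambda\to0}f(\lambda)\Big),\qquad\Big(0,1,\lim_{\lambda\to\infty}f(\lambda)/\lambda\Big)$$

that are finite. By convexity, both limits exist in $(-\infty,+\infty]$. Set

$$\Gamma=\{\gamma(\lambda)\mid\lambda>0\}\cup E_f,\qquad e=(1-f(1)+f'(1),\ 1-f'(1),\ 1).$$

Then $\langle e,\gamma(\lambda)\rangle=1+\lambda+\tilde f(\lambda)$, and $\langle e,d\rangle\ge1$ on $\Gamma$. As $\lambda$ tends to $0$ or $\infty$, the ray of $\gamma(\lambda)$ tends to the ray of an element of $E_f$. Hence

$$\Gamma_1=\{d/\langle e,d\rangle\mid d\in\Gamma\}\quad\text{is compact.}\tag{2.3}$$

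**Example 2.1.** For $f=-\log$ we have $d\mu=\tau\,d\tau$, $e=(0,2,1)$ and $E_f=\{(0,0,1),(0,1,0)\}$. For $f(\lambda)=-\lambda^\alpha$ with $0<\alpha<1$, the set $E_f$ consists of the three unit vectors.

**Gram triples** A *Gram factor* of size $n\times k$ is a pair $g=(\omega,r)$. Here $\omega$ is an $n\times k$ matrix, and $\tau\mapsto r_\tau$ is an $n\times k$ matrix function with entries in $L^2(\mu)$. Write

$$g_\tau(\lambda)=(\lambda-1)\omega+m_\tau(\lambda)r_\tau .$$

For two such pairs define the triple $[g,g']$ by

$$\begin{aligned}[g,g'](\lambda)&=\int\frac{g_\tau(\lambda)g'_\tau(\lambda)^*}{m_\tau(\lambda)}\,d\mu\\&=\tilde f(\lambda)\,\omega\omega'^*+(\lambda-1)\int(\omega r_\tau'^*+r_\tau\omega'^*)\,d\mu+\int m_\tau(\lambda)\,r_\tau r_\tau'^*\,d\mu.\end{aligned}\tag{2.4}$$

Its last component is $\omega\omega'^*$.

Parts (1) and (2) of the next lemma are conic forms of Matsumoto's two descriptions of the maximal $f$-divergence [13]. Part (3) is dual to the description of $P_f$ as an integral of Schur complements, used in [4, 5].

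**Lemma 2.2.**

(1) *$K_f^n$ is the set of finite sums of triples $d\otimes\zeta\zeta^*$ with $d\in\Gamma$.*

(2) *$u\in(K_f^n)^*$ iff $u[d]\succeq0$ for all $d\in\Gamma$. Equivalently, $u_2\succeq0$ and $u(\lambda)\succeq0$ for all $\lambda>0$.*

(3) *$u\in(K_f^n)^*$ iff $u=[g,g]+(p,q,0)$ for an $n\times n$ Gram factor $g$ and $p,q\succeq0$.*

**Proof** Let $\tilde K$ be the set of sums in (1), and $\Sigma$ the set of triples in (3). By (2.3), $\tilde K$ is generated by a compact set on which $\langle e\otimes I,\cdot\rangle=1$. So it is closed. Its dual is described by either condition in (2), the two being equivalent by taking limits. In particular, $\Sigma\subseteq\tilde K^*$.

If $s_0,s_1\succ0$, diagonalizing $s_0^{-1/2}s_1s_0^{-1/2}$ gives a basis $\zeta_1,\dots,\zeta_n$ and numbers $\lambda_j>0$ with

$$s=\sum_j\gamma(\lambda_j)\otimes\zeta_j\zeta_j^*+\big(0,0,s_2-P_f(s_0,s_1)\big).\tag{2.5}$$

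Therefore $K_f^n\subseteq\tilde K\subseteq\Sigma^*$.

Conversely, let $s\in\Sigma^*$. Then $s_0,s_1\succeq0$. To prove $s\in K_f^n$ we may add $\varepsilon\gamma(1)\otimes I$ and assume $s_0,s_1\succ0$. Given a vector $\omega$, define the continuous vector function $r$ by

$$\zeta_j^*r_\tau=-\frac{\lambda_j-1}{m_\tau(\lambda_j)}\,\zeta_j^*\omega\qquad(j=1,\dots,n).$$

Then $g=(\omega,r)$ satisfies $\zeta_j^*g_\tau(\lambda_j)=0$. Padding $g$ with zero columns shows $[g,g]\in\Sigma$, so (2.5) gives

$$0\le\langle[g,g],s\rangle=\omega^*(s_2-P_f(s_0,s_1))\omega.$$

Thus $K_f^n=\tilde K=\Sigma^*$. This proves (1) and (2). For (3) it remains to show that the cone $\Sigma$ is convex and closed.

A sum $[g,g]+[g',g']$ equals $[g'',g'']$, where $g''=(\omega'',r'')$ is obtained by placing $g$ and $g'$ side by side. Multiplying $g''$ on the right by a unitary matrix preserves $[g'',g'']$, and can make the last $n$ columns of $\omega''$ zero. By (2.4), these columns contribute a triple $(p,q,0)$ with $p,q\succeq0$. So $\Sigma$ is convex.

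Suppose $u^k=[g^k,g^k]+(p^k,q^k,0)$ tends to $u$. We have

$$u^k_2=\omega^k(\omega^k)^*,\qquad u^k(1)=\int r^k_\tau(r^k_\tau)^*\,d\mu+p^k+q^k.$$

Thus $\omega^k$ is bounded, and $r^k$ is bounded in $L^2(\mu)$. Along a subsequence, $\omega^k\to\omega$ and $r^k\to r$ weakly. Put $g=(\omega,r)$ and $\delta^k=r^k-r$. The terms of (2.4) that are linear in $\delta^k$ tend to zero, so

$$u-[g,g]=\lim_k\Big(p^k+\int(1-\tau)\delta^k_\tau(\delta^k_\tau)^*d\mu,\ \ q^k+\int\tau\,\delta^k_\tau(\delta^k_\tau)^*d\mu,\ \ 0\Big).$$

The limit has the form $(p,q,0)$ with $p,q\succeq0$. Hence $u\in\Sigma$. ■

**Example 2.3. (Failure of (1.1))** Let $f$ be either function of Example 2.1, and consider the system $(0,x_1,x_2)\in K_f^1$. Lemma 2.2 gives $F_{\min}=\{0\}\times\mathbb R^2_+$, so $(0,0,1)\in F_{\min}^*$. Every vector produced by (1.1) lies in $K^*+F_{\min}^\perp$. But $(0,0,1)$ does not, since $\beta+f(\lambda)$ is negative for large $\lambda$, whatever $\beta$ is.

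**Standing assumptions** Unless stated otherwise,

$$\boxed{K=K_0\times K_{f_1}^{n_1}\times\dots\times K_{f_\nu}^{n_\nu},\qquad L=\ell(K_0)+\sum_{k=1}^\nu(2+|E_{f_k}|)\,n_k,}$$

where $K_0$ is a nice closed convex cone and each $f_k$ is operator convex and not affine. The factor $K_0$ may be absent. Note that $L\le\ell(K_0)+5\sum_kn_k$. Feasibility of (P) is assumed only where stated.

## 3 A Facial Reduction Algorithm

**A substitute for the tangent space** For $h\in(K_f^n)^*$ define

$$T_f(h)=\left\{w+w^*\ \middle|\ \begin{pmatrix}h&w\\w^*&\tilde h\end{pmatrix}\in(K_f^{2n})^*\text{ for some }\tilde h\right\}.$$

Here $w$ is a triple of arbitrary $n\times n$ matrices.

**Lemma 3.1.** *Let $h,h'\in(K_f^n)^*$ and $a\succeq0$.*

(1) *$T_f(h)$ is a linear subspace containing $h$, and $T_f(h)\subseteq T_f(h+h')$.*

(2) *If $\zeta^*h(\lambda)\zeta=0$, then $\zeta^*v(\lambda)\zeta=0$ for all $v\in T_f(h)$.*

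(3) *If all components of $w$ have range in $\mathcal R(a)$, then $w+w^*\in T_f(e\otimes a)$.*

**Proof of (1)** By Lemma 2.2(2), the cone $(K_f^{2n})^*$ is invariant under congruence. So admissible blocks $(h,w,\tilde h)$ can be added, and can be replaced by $(\alpha^2h,\alpha\beta w,\beta^2\tilde h)$ for real $\alpha,\beta$. This gives linearity. The blocks $(h,h/2,h/4)$ and $(h',0,0)$ are admissible, which gives the other two claims.

**Proof of (2)** The block matrix evaluated at $\lambda$ is semidefinite, and its quadratic form vanishes at $(\zeta,0)$. Hence $w(\lambda)^*\zeta=0$.

**Proof of (3)** Write $w=aw'$. By (2.3) there is $\beta$ with $\beta I\succeq w'[d]^*a\,w'[d]$ for all $d\in\Gamma_1$. Take $\tilde h=\beta\,e\otimes I$. ■

The following lemma replaces niceness.

**Lemma 3.2. (Normal form)** *Let $h=u+e\otimes a$, where $u\in(K_f^n)^*$ and $a\succeq0$. Define the closed convex cone*

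$$W=\{z\in(K_f^n)^*\mid z_2h_2=0,\ z_0a=z_1a=0\}.$$

*Then $(K_f^n)^*+T_f(h)=W+T_f(h)$.*

**Proof** Let $z\in(K_f^n)^*$. We move $z$ into $W$ by subtracting two elements of $T_f(h)$.

By Lemma 2.2(3), write

$$h=[g,g]+(p,q,0),\qquad z=[g',g']+(p',q',0),$$

with $g=(\omega,r)$ and $g'=(\omega',r')$. Let $\Pi$ be the orthogonal projection onto $\mathcal R(h_2)=\mathcal R(\omega)$, and choose a matrix $\xi$ with $\omega\xi=\Pi\omega'$. Set

$$g''=g'-g\xi,\qquad z'=[g'',g'']+(p',q',0).$$

Then $z'\in(K_f^n)^*$ and $z_2'=(I-\Pi)z_2(I-\Pi)$, so $z_2'h_2=0$. Also $z-z'=w+w^*$, where

$$w=\tfrac12[g'-g'',g'+g'']=[g,\hat g],\qquad\hat g=\tfrac12(g'+g'')\xi^*.$$

Stacking $g$ over $\hat g$ in (2.4) shows that

$$\begin{pmatrix}[g,g]&w\\w^*&[\hat g,\hat g]\end{pmatrix}\in(K_f^{2n})^*.$$

Thus $z-z'\in T_f([g,g])\subseteq T_f(h)$.

Next let $\pi$ be the orthogonal projection onto $\mathcal R(a)$, and put $z''=(I-\pi)z'(I-\pi)$. Since $h_2=u_2+a$, we have $\mathcal R(a)\subseteq\mathcal R(h_2)$. Hence $z_2''=z_2'$, and $z''\in W$. Finally,

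$$z'-z''=w'+w'^*,\qquad w'=\pi z'(I-\pi/2).$$

By Lemma 3.1 this lies in $T_f(e\otimes a)\subseteq T_f(h)$. ■

**Blocks** The algorithm keeps its information in *blocks* of two kinds. Each block has a convex cone of *states* $\sigma$, a linear map $\operatorname{val}$, subspaces $T(\sigma)$, and an integer potential $\rho(\sigma)$.

| | Nice block for a nice cone $J$ | Perspective block for $K_f^n$ |
|---|---|---|
| state | $\sigma\in J^*$ | $\sigma=(u,p,q)\in(K_f^n)^*\times\mathcal H_+^n\times\mathcal H_+^n$ |
| $\operatorname{val}\sigma$ | $\sigma$ | $u+(p,q,0)$ |
| $T(\sigma)$ | $\tan(\sigma,J^*)$ | $T_f(u+e\otimes(p+q))$ |
| $\rho(\sigma)$ | $\ell(J)-\ell(J\cap\sigma^\perp)$ | $\operatorname{rank}(u_2+p+q)+\operatorname{rank}(p+q)$ |

Let $Q(\sigma)$ be the set of all $\operatorname{val}\sigma'+v$ with $\sigma'$ a state and $v\in T(\sigma)$. It equals $J^*+T(\sigma)$ or $(K_f^n)^*+T(\sigma)$, respectively. We say that $\sigma'$ *raises* $\sigma$ if $\rho(\sigma+\sigma')>\rho(\sigma)$.

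**Lemma 3.3.** *In a block of either kind:*

(1) *$\operatorname{val}\sigma\in T(\sigma)\subseteq T(\sigma+\sigma')$ and $\rho(\sigma+\sigma')\ge\rho(\sigma)$.*

(2) *If $z\in Q(\sigma)\setminus T(\sigma)$, then $z\in\operatorname{val}\sigma'+T(\sigma)$ for some $\sigma'$ that raises $\sigma$.*

(3) *If no $\sigma'$ with $\operatorname{val}\sigma'\in T(\sigma)$ raises $\sigma$, then $Q(\sigma)$ is closed and $Q(\sigma)\cap-Q(\sigma)=T(\sigma)$.*

**Proof** In a nice block, (1) follows from $J\cap(\sigma+\sigma')^\perp=J\cap\sigma^\perp\cap\sigma'^\perp$. This face is smaller than $J\cap\sigma^\perp$ whenever $\sigma'\notin T(\sigma)$, which gives (2). The cone $Q(\sigma)$ is closed by niceness.

In a perspective block, (1) follows from Lemma 3.1(1) and (3). Apply Lemma 3.2 with $a=p+q$ to get $Q(\sigma)=W+T(\sigma)$. Every nonzero $z\in W$ is the value of a state that raises $\sigma$:

- If $z_2\ne0$, take $(z,0,0)$. Since $z_2(u_2+p+q)=0$, the first rank increases.
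- If $z_2=0$, then $z_0,z_1\succeq0$, and we take $(0,z_0,z_1)$. Since $(z_0+z_1)(p+q)=0$, the second rank increases.

This proves (2). Under the hypothesis of (3), it also shows $W\cap T(\sigma)=\{0\}$. Hence $Q(\sigma)$ is closed.

For the last claim, in either kind of block, suppose $\pm z\in Q(\sigma)$ and $z\notin T(\sigma)$. By (2), $z\in\operatorname{val}\sigma'+T(\sigma)$, where $\sigma'$ raises $\sigma$. Also $-z\in\operatorname{val}\sigma''+T(\sigma)$ for some state $\sigma''$. Then $\sigma'+\sigma''$ raises $\sigma$ and has its value in $T(\sigma)$, a contradiction. ■

**Reducing certificates** We attach the following blocks to $K$. Block $j$ reads a linear image $M_jy$ of the vector $y=(y_{(0)},\dots,y_{(\nu)})\in Y$.

- One nice block for $K_0$ reads $y_{(0)}$.
- For each $k\ge1$, one perspective block for $K_{f_k}^{n_k}$ reads $y_{(k)}$.
- For each $k\ge1$ and $d\in E_{f_k}$, one nice block for $\mathcal H_+^{n_k}$ reads $y_{(k)}[d]$.

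From now on $\sigma=(\sigma_j)$ lists one state for each block. Put

$$\rho(\sigma)=\sum_j\rho(\sigma_j),\qquad Q(\sigma)=\{y\mid M_jy\in Q(\sigma_j)\text{ for all }j\}.$$

Then $0\le\rho(\sigma)\le L$, and $Q(\sigma)$ is a convex cone containing $K^*$.

We call $(y^i,\sigma^i)_{i=1}^t$ a *reduction sequence* if

$$M_jy^i\in\operatorname{val}\sigma_j^i+T(\sigma_j^1+\dots+\sigma_j^{i-1})\qquad\text{for all }i,j.\tag{3.1}$$

A vector $y$ can be appended, with a suitable state, exactly when $y\in Q(\sigma^1+\dots+\sigma^t)$. The pair $(0,0)$ can always be appended.

**Lemma 3.4.** *Every reduction sequence satisfies*

$$y^i\in(K\cap\{y^1,\dots,y^{i-1}\}^\perp)^*\qquad\text{for all }i.$$

**Proof** Call $s\in K$ an *atom* if it is supported on one factor, where it is either an element of $K_0$ or a triple $d\otimes\zeta\zeta^*$ with $d\in\Gamma$. For each atom there are a block $j$ and a linear functional $\varphi$ such that $\langle y,s\rangle=\varphi(M_jy)$ and, for all states of that block,

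$$\varphi(\operatorname{val}\sigma_j)\ge0,\qquad\varphi(\operatorname{val}\sigma_j)=0\ \Rightarrow\ \varphi\text{ vanishes on }T(\sigma_j).\tag{3.2}$$

For an element of $K_0$, or for $d\in E_f$, take the corresponding nice block. Then (3.2) is immediate from the definition of the tangent space. For $d=\gamma(\lambda)$ take the perspective block. There

$$\varphi(\operatorname{val}(u,p,q))=\zeta^*u(\lambda)\zeta+\zeta^*p\zeta+\lambda\,\zeta^*q\zeta\ge0.$$

If this is zero, then $\zeta^*u(\lambda)\zeta=\zeta^*p\zeta=\zeta^*q\zeta=0$, because $\lambda>0$. Lemma 3.1(2) now gives (3.2).

Suppose an atom $s$ is orthogonal to $y^1,\dots,y^{i-1}$. By (3.1), (3.2) and induction, $\varphi(\operatorname{val}\sigma_j^k)=0$ for $k<i$. Consequently $\langle y^i,s\rangle=\varphi(\operatorname{val}\sigma_j^i)\ge0$.

A general $s\in K\cap\{y^1,\dots,y^{i-1}\}^\perp$ is a sum of atoms, by Lemma 2.2(1). If these atoms are all orthogonal to $y^1,\dots,y^{k-1}$, their products with $y^k$ are nonnegative. For $k<i$ these products sum to zero, so they all vanish. Induction on $k$ gives $\langle y^i,s\rangle\ge0$. ■

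FACIAL REDUCTION ALGORITHM $(A,b,K)$

> **Input:** $A,b,K$.
>
> **Output:** a reduction sequence $(y^i,\sigma^i)_{i=1}^t$ with all $y^i\in V$.
>
> **Invariants:** $\sigma=\sigma^1+\dots+\sigma^t$ and $\rho(\sigma)\ge t$.
>
> **Initialization:** $t=0$, $\sigma=0$.
>
> **while** a pair $(y,\sigma')$ with $y\in V$ and $\rho(\sigma+\sigma')>\rho(\sigma)$ can be appended
>
> $\qquad$ Append it, and set $\sigma=\sigma+\sigma'$, $t=t+1$.
>
> **end while**

Steps with $y=0$ are allowed. They leave the current face unchanged, and their purpose is to make $Q(\sigma)$ closed.

**Theorem 3.5.** *The algorithm stops after $t\le L$ steps. For its final state $\sigma$:*

(1) *If (P) is feasible, then $F_{\min}=K\cap\{y^1,\dots,y^t\}^\perp$ and*

$$F_{\min}^*=Q(\sigma),\qquad F_{\min}^\perp=\{y\mid M_jy\in T(\sigma_j)\text{ for all }j\}.$$

(2) *If (P) is infeasible, some $y\in Q(\sigma)$ satisfies $A^*y=0$ and $\langle b,y\rangle=-1$.*

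**Proof** The bound follows from $t\le\rho(\sigma)\le L$. Write $Q=Q(\sigma)$. Termination has two consequences.

- *Each block satisfies the hypothesis of Lemma 3.3(3).* Otherwise we could append $y=0$, with a raising state in that block and zero states elsewhere. Hence $Q$ is closed, and
$$Q\cap-Q=\{y\mid M_jy\in T(\sigma_j)\text{ for all }j\}.\tag{3.3}$$
- *We have $Q\cap V\subseteq-Q$.* Otherwise some $y\in Q\cap V$ has $M_jy\notin T(\sigma_j)$ for some $j$. By Lemma 3.3(2) we could append $y$ and increase the potential.

Let $G=Q^*$. Then $G\subseteq K$ and $G^*=Q$.

Suppose $b+\mathcal R(A)$ misses $\operatorname{ri}G$. Proper separation [20, Theorem 11.3] gives $y\in Q$ with $A^*y=0$ and $\langle b,y\rangle\le0$, such that $\langle b,y\rangle<0$ or $y\notin G^\perp$. If $\langle b,y\rangle=0$, then $y\in Q\cap V\subseteq Q\cap-Q=G^\perp$, which is impossible. So $\langle b,y\rangle<0$. Since $G\subseteq K$, this proves (2) after scaling.

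Now let (P) be feasible and put $F=K\cap\{y^1,\dots,y^t\}^\perp$. By Lemma 3.4, $F$ is a face of $K$ and $Q\subseteq F^*$. Since all $y^i$ lie in $V$, the face $F$ contains every feasible slack. Therefore

$$F_{\min}\subseteq F\subseteq G.$$

In particular, no $y\in Q$ has $A^*y=0$ and $\langle b,y\rangle<0$. By the previous paragraph, some slack lies in $\operatorname{ri}G$. This slack belongs to the face $F_{\min}$, so $G\subseteq F_{\min}$ [20, Theorem 18.1]. Thus $F_{\min}=F=G$. Together with (3.3), this proves (1). ■

**Example 3.6.** Return to Example 2.3 with $f=-\log$. Take $y^1=(1,0,0)\in V$, with state $(u,p,q)=(0,1,0)$ in the perspective block. The other two states are zero, since $y^1[d]=0$ for both $d\in E_f$.

By Lemma 3.1(3), the perspective block now has $T=\mathbb R^3$. The other two blocks require $y_1\ge0$ and $y_2\ge0$. So $Q(\sigma)=\mathbb R\times\mathbb R^2_+=F_{\min}^*$, which contains the vector missed by (1.1).

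## 4 The Extended Dual System

The extended system is

$$(y^i,\sigma^i)_{i=1}^{L+1}\text{ satisfies (3.1)},\qquad A^*y^i=0,\quad\langle b,y^i\rangle=0\quad(i=1,\dots,L).\tag{EXT}$$

We write (3.1) out factor by factor. For $K_0$, it consists of the conic and tangent space constraints of (1.1). For a factor $K_f^n$, dropping the factor's index from $y^i$ and using (2.1), it reads

$$\left.\begin{aligned}
&y^i=u^i+(p^i,q^i,0)+w^i+(w^i)^*,\qquad u^i\in(K_f^n)^*,\quad p^i,q^i\succeq0,\\[2pt]
&\begin{pmatrix}\sum_{k<i}\big(u^k+e\otimes(p^k+q^k)\big)&w^i\\(w^i)^*&\tilde h^i\end{pmatrix}\in(K_f^{2n})^*,\\[2pt]
&y^i[d]=a_d^i+z_d^i+(z_d^i)^*,\quad a_d^i\succeq0,\quad\begin{pmatrix}\sum_{k<i}a_d^k&z_d^i\\(z_d^i)^*&\beta_d^iI\end{pmatrix}\succeq0\quad(d\in E_f).
\end{aligned}\right\}\tag{4.1}$$

Every conic constraint in (4.1) can be written as a membership in $(K_f^{2n})^*$. Indeed, $a\succeq0$ iff $(a,0,0)$ lies in the dual cone of the same order, and smaller matrices can be padded with zeros.

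**Theorem 4.1. (Representing $F_{\min}^*$)** *Let $K$ and $L$ satisfy the standing assumptions, and let (P) be feasible. Then*

$$F_{\min}^*=\{y^{L+1}\mid(y^i,\sigma^i)_{i=1}^{L+1}\text{ solves (EXT)}\},$$

$$F_{\min}^\perp=\{y^{L+1}\mid(y^i,\sigma^i)_{i=1}^{L+1}\text{ solves (EXT)},\ \sigma^{L+1}=0\}.$$

*Adding $y^{L+1}\in K^*$ to the second description gives the complementary face $K^*\cap F_{\min}^\perp$.*

**Proof** Take a solution of (EXT). By Lemma 3.4, $K\cap\{y^1,\dots,y^L\}^\perp$ is a face on which $y^{L+1}$ is nonnegative. It contains every feasible slack, hence $F_{\min}$. So $y^{L+1}\in F_{\min}^*$. If $\sigma^{L+1}=0$, changing the sign of $y^{L+1}$ gives another solution, so $y^{L+1}\in F_{\min}^\perp$.

Conversely, pad the output of the algorithm with pairs $(0,0)$ to length $L$. By Theorem 3.5(1), any vector of $F_{\min}^*$ can be appended. Any vector of $F_{\min}^\perp$ can be appended with state zero. ■

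**Theorem 4.2. (Exact duality)** *Let $K$ and $L$ satisfy the standing assumptions.*

(1) *If (P) is feasible, then $\langle c,x\rangle\le c_0$ is valid for (P) iff (EXT) has a solution with $A^*y^{L+1}=c$ and $\langle b,y^{L+1}\rangle\le c_0$. Consequently,*

$$\sup\{\langle c,x\rangle\mid Ax\le_Kb\}=\inf\{\langle b,y^{L+1}\rangle\mid\text{(EXT)},\ A^*y^{L+1}=c\},$$

*and the infimum is attained when it is finite.*

(2) *(P) is infeasible iff (EXT) has a solution with $A^*y^{L+1}=0$ and $\langle b,y^{L+1}\rangle=-1$.*

**Proof** For (1), apply Theorem 1.1 to the strictly feasible system $Ax\le_{F_{\min}}b$, and use Theorem 4.1.

For (2), a solution of the stated kind exists for infeasible (P) by Theorem 3.5(2) and padding. If it existed for feasible (P), part (1) would give $0\le-1$. ■

**Remark 4.3. (Size)** For $\nu=0$, Theorem 4.1 is Pataki's representation (1.1), with the number of levels bounded by the length of a chain of faces.

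If $K_0$ is absent or is a product of semidefinite cones, (2.1) removes all remaining tangent spaces. Then (EXT) is a linear system over explicit closed cones with $O(L\dim Y)$ scalar variables. Its coefficients are entries of $A$ and $b$, and constants depending only on the $f_k$. For $K=K_f^n$ it has $O(n)$ conic constraints and $O(n^3)$ variables.

## 5 Extended Duals for Quantum Relative Entropy

Let $\Phi:\mathcal H^n\to\mathcal H^{n'}$ be a positive linear map, that is, one that preserves semidefiniteness. Following [4], consider

$$K_{f,\Phi}=\operatorname{cl}\{(s_0,s_1,z)\mid s_0,s_1\succ0,\ z\succeq\Phi(P_f(s_0,s_1))\}.\tag{5.1}$$

The identity map gives $K_f^n$. For other $\Phi$, imposing $s\in K_f^n$ and $z\succeq\Phi(s_2)$ may miss boundary points of (5.1). Exact duality needs these points, and the next lemma supplies them. Related closure computations appear in [4, Appendix B].

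**Lemma 5.1.** *A point $(s_0,s_1,z)$ lies in $K_{f,\Phi}$ iff there are $s_2,p,q$ with*

$$(s_0-p,s_1-q,s_2)\in K_f^n,\qquad p,q\succeq0,\qquad z\succeq\Phi(s_2),\qquad\operatorname{tr}\Phi(p+q)\le0.\tag{5.2}$$

**Proof** The constraints force $\Phi(p)=\Phi(q)=0$. Let $C$ be the convex cone described by (5.2), and $C_0$ its subcone obtained with $p=q=0$. Then $K_{f,\Phi}=\operatorname{cl}C_0$.

If $p,q\succeq0$ and $\Phi(p)=\Phi(q)=0$, then $(p,\varepsilon p,0)$ and $(\varepsilon q,q,0)$ lie in $C_0$ for every $\varepsilon>0$. Hence $C\subseteq\operatorname{cl}C_0$.

For the reverse inclusion, note that subtracting $\alpha+\beta\lambda$ from $f$ transforms both cones by the invertible map

$$(s_0,s_1,z)\mapsto(s_0,s_1,z-\Phi(\alpha s_0+\beta s_1)).$$

So we may assume $f=\tilde f\ge0$. By Lemma 2.2(1), $C_0$ is then generated by the triples of semidefinite matrices

$$(0,0,a)\quad(a\succeq0),\qquad\big(d_0\zeta\zeta^*,\,d_1\zeta\zeta^*,\,d_2\Phi(\zeta\zeta^*)\big)\quad(d\in\mathbb R_+\Gamma,\ \|\zeta\|=1).$$

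Normalize the nonzero generators to total trace one. The closure of the normalized set is compact and generates a closed cone containing $C_0$. It suffices to show that this closure lies in $C$.

Limits of generators of the first kind clearly do. For a convergent sequence of the second kind, pass to a subsequence with $\zeta^k\to\zeta$, $d_0^k\to d_0$ and $d_1^k\to d_1$. If $d_2^k$ has a bounded subsequence, the limit is again a generator, since $\mathbb R_+\Gamma$ is closed by (2.3). Otherwise $d_2^k\to\infty$, which forces $\Phi(\zeta\zeta^*)=0$. The limit is then $(d_0\zeta\zeta^*,d_1\zeta\zeta^*,a)$ with $a\succeq0$, and it lies in $C$. ■

The *quantum relative entropy cone* of order $n$ is

$$K_{\rm qre}^n=\operatorname{cl}\{(s_0,s_1,z)\mid s_0,s_1\succ0,\ z\ge\operatorname{tr}s_0(\log s_0-\log s_1)\}.$$

Let $\psi$ be the vectorized identity matrix and $\Psi(a)=\psi^*a\psi$. Effros' identity [3], [4, (5)] states that for $s_0,s_1\succ0$,

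$$\operatorname{tr}s_0(\log s_0-\log s_1)=\Psi\big(P_{-\log}(s_0\otimes I,I\otimes\bar s_1)\big).$$

Here $\otimes$ is the Kronecker product and the bar denotes entrywise conjugation. It follows that

$$(s_0,s_1,z)\in K_{\rm qre}^n\iff(s_0\otimes I,\,I\otimes\bar s_1,\,z)\in K_{-\log,\Psi}.\tag{5.3}$$

To justify the closures, note that the set in braces in (5.1) is convex. The linear map in (5.3) sends $(I,I,1)$ into its interior, so taking preimages commutes with closure [20, Theorem 6.7].

**Theorem 5.2.** *Let $K'$ be a product of semidefinite cones, cones $K_{f,\Phi}$ and quantum relative entropy cones. The system $Ax\le_{K'}b$ has an exact alternative system. When it is feasible, it also has an exact dual, attained when finite, and an extended formulation of the dual of its minimal cone.*

*All three are written directly from the data and have size polynomial in the dimensions. They use only semidefinite cones and duals of perspective cones for the given functions $f$, with $f=-\log$ for the quantum relative entropy factors.*

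**Proof** By (5.2) and (5.3),

$$K'=\{s\mid B_1s+B_2z\in K\text{ for some }z\}$$

for explicit linear maps $B_1,B_2$. Here $K$ is a product of semidefinite and perspective cones, of polynomial dimension. The given system is thus the projection of $B_1Ax-B_2z\le_KB_1b$. Theorem 4.2, with objective $(c,0)$, and Remark 4.3 give the alternative system and the dual.

For the last formulation we use Freund's description of the minimal cone of a feasible system. It holds for every closed convex cone [14, (6.24)]:

$$F_{\min}=\{s\mid s\in K',\ \alpha b-Ax-s\in K'\text{ for some }x\text{ and }\alpha\ge0\}.$$

After lifting, this is a homogeneous system over $K\times K\times\mathbb R_+$. We have $y\in F_{\min}^*$ iff $\langle-y,s\rangle\le0$ is valid for it. Theorem 4.2(1) expresses this by a conic linear system in which $y$ appears only on the right-hand side. ■

A quantum relative entropy cone of order $n$ thus leads to duals of operator relative entropy cones of order $2n^2$.

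For the complexity statement we use the real number model of Blum, Shub and Smale [1], with one extra unit-cost operation: the logarithm of a positive number. Certificates are real vectors. We make no claim about bit complexity.

**Theorem 5.3.** *In this model, feasibility of conic linear systems over products of semidefinite, operator relative entropy and quantum relative entropy cones is in NP ∩ co-NP.*

**Proof** Semidefiniteness can be tested with polynomially many arithmetic operations. By Theorem 5.2 and the lift in its proof, it remains to give short certificates of membership in $K_{-\log}^n$ and in its dual.

By Lemma 2.2(1) and Carathéodory's theorem, an element of $K_{-\log}^n$ is a sum of at most $3n^2$ generators. Each can be checked with at most one logarithm.

For membership of $u$ in the dual, first test $u_2\succeq0$. If $u_2=0$, test $u_0,u_1\succeq0$. Otherwise define

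$$\theta(\lambda)=\inf\{z\in\mathbb R\mid u_0+\lambda u_1+zu_2\succeq0\}\in(-\infty,+\infty].$$

This function is convex and semialgebraic. By Lemma 2.2(2), membership means $\theta(\lambda)+\log\lambda\le0$ for all $\lambda>0$.

A semialgebraic function that is unbounded near $0$, or near $\infty$, grows in absolute value at least like a positive power of $1/\lambda$, or of $\lambda$, respectively. Hence membership requires that

$$\theta\text{ is finite on }(0,\infty),\quad\theta\text{ is bounded above on }(0,1],\quad\lim_{\lambda\to\infty}\theta(\lambda)=-\infty.\tag{5.4}$$

By the same fact, (5.4) implies that the continuous function $\theta+\log$ tends to $-\infty$ at both ends. It then attains its maximum in

$$\Lambda=\{\lambda>0\mid\theta\text{ is not differentiable at }\lambda,\text{ or }\lambda\theta'(\lambda)=-1\}.$$

This semialgebraic set is finite, because the logarithm is not semialgebraic on any interval. The certificate is the list of pairs $(\lambda,\theta(\lambda))$ for $\lambda\in\Lambda$.

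It remains to bound the cost of verification. The condition $u_0+\lambda u_1+zu_2\succeq0$ is a sign condition on the coefficients of the characteristic polynomial. These are $n$ polynomials in $(\lambda,z)$ of degree at most $n$, computable by interpolation. So (5.4), the set $\Lambda$, and the correctness and completeness of a proposed list are expressed by first-order formulas with a fixed number of variables.

For a fixed number of variables, real quantifier elimination takes polynomially many arithmetic operations, and returns polynomially many polynomials of polynomial degree [19]. Thus $\Lambda$ has polynomially many points, and (5.4) and the list can be verified in polynomial time. One logarithm for each listed point completes the test. ■

## 6 Representation of Related Sets

Liu and Pataki [11] pose their dual over the cone

$$\mathrm{FR}_k(K)=\{(y^1,\dots,y^k)\mid y^i\in(K\cap\{y^1,\dots,y^{i-1}\}^\perp)^*\text{ for all }i\}.$$

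The constraints (3.1) describe this whole cone, independently of $A$ and $b$.

**Theorem 6.1.** *Under the standing assumptions, $(y^1,\dots,y^k)\in\mathrm{FR}_k(K)$ iff inserting $L$ zero vectors between consecutive $y^i$ gives the vectors of a reduction sequence.*

*If $K_0$ is absent or is a product of semidefinite cones, this gives extended formulations of polynomial size, over explicit closed cones, for $\mathrm{FR}_k(K)$ and for*

$$\{(u,v)\mid u\in K^*,\ v\in\tan(u,K^*)\}.\tag{6.1}$$

**Proof** Sufficiency is Lemma 3.4.

For necessity, $y^1\in K^*\subseteq Q(0)$ can start a reduction sequence. Suppose the sequence has been built up to $y^i$. Append steps with $y=0$ that increase $\rho$, for as long as possible. There are at most $L$ of them, and we pad with pairs $(0,0)$ to get exactly $L$.

Let $\sigma$ be the sum of the states so far. By Lemma 3.3(3), $Q(\sigma)$ is closed. By (3.1) and Lemma 3.3(1), it contains $\pm y^1,\dots,\pm y^i$. Therefore

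$$Q(\sigma)\supseteq\operatorname{cl}\big(K^*+\operatorname{span}\{y^1,\dots,y^i\}\big)=(K\cap\{y^1,\dots,y^i\}^\perp)^*,$$

and $y^{i+1}$ can be appended.

The formulations now follow from (2.1) and (4.1), since $(u,v)$ lies in (6.1) iff both $(u,v)$ and $(u,-v)$ lie in $\mathrm{FR}_2(K)$. ■

Thus the tangent space constraint of $(K_f^n)^*$ can be expressed through $(K_f^{2n})^*$ alone. This answers Pataki's question for perspective cones, with the same doubling of order as in the semidefinite case. Two questions are left open.

(1) Is there an exact dual for quantum relative entropy programs that uses the cones $(K_{\rm qre}^m)^*$ with $m=O(n)$, avoiding the order $2n^2$?

(2) Do programs over $(K_f^n)^*$ have exact duals of polynomial size over the cones $K_f^m$?
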